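# A Sharp Noise-Tail Threshold for the Posterior over a Meta-Tree of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

**Summary.** The batch updating method of Nakahara and Matsushima computes the posterior over a meta-tree without a maximum depth. We ask whether removing the maximum depth is statistically safe when the leaves are normal but the noise is not. The answer is governed by an explicit critical rate of exponential tail decay, which is $\sqrt{\ln 2}$ for fair binary features and standardized noise. With lighter tails, the posterior recovers the true tree, provided that deep splits have small enough prior probability. With heavier tails, every constant split probability gives linearly many leaves and an inconsistent Bayes prediction.

## 1. Introduction

A meta-tree is the set of prunings of one decision tree [1]. Nakahara and Matsushima [2] gave a batch recursion for the posterior over this set. They observed that it can stop once the data points are separated, so that no maximum depth is required. Deep meta-trees with normal leaves have since been recommended for regression, on the ground that posterior weighting prevents overfitting [3]. We determine when this protection survives non-normal noise.

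A rough calculation suggests the answer. With fair binary features, isolating one of $n$ observations creates side leaves of sizes about $n/2,n/4,\dots$. A leaf of size $m$ costs about $\ln m$ in log marginal likelihood, so the total cost is about $(\ln n)^2/(2\ln2)$. If the standardized noise has tail $e^{-\lambda t}$, the largest observation is about $(\ln n)/\lambda$, and isolating it gains half its square. Gain and cost balance at $\lambda=\sqrt{\ln2}$.

We prove that this is the threshold even when all prunings compete. For i.i.d. $M$-ary features with probabilities $\nu_1,\dots,\nu_M$, it becomes
$$
\lambda_c=\Bigl(\frac{2}{M-1}\int_0^1\ln\sum_{j=1}^M\nu_j^z\,dz\Bigr)^{1/2}. \tag{1}
$$
It does not depend on the hyperparameters of the leaves.

## 2. Preliminaries

Let $T_\infty$ be the infinite perfect $M$-ary tree, $M\ge2$. Its feature assignment is fixed, and no feature occurs twice on a path. The coordinates of $\boldsymbol x\in\{1,\dots,M\}^{\mathbb N}$ are i.i.d. with positive probabilities $\nu_j$. Thus $\boldsymbol x$ follows an infinite path, and we write $\nu(s)$ for the probability that it passes through the node $s$.

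Let $|s|$ be the depth of $s$ and $\mathrm{Ch}(s)$ its set of children. We write $s\succ v$ if $s$ is a strict ancestor of $v$.

The prior grows a tree $T$ from the root by splitting each node $s$ independently with probability $g_s>0$, where $\sup_s g_s<1$. The tree may be infinite, but any given path meets a leaf almost surely. At a leaf, $y$ is modeled as $\mathcal N(\mu,\tau^{-1})$. As in [3], the leaf parameters $\theta=(\mu,\tau)$ are independent with the common prior
$$
p(\theta)=\mathcal N(\mu\mid\mu_0,(\kappa_0\tau)^{-1})\,\mathrm{Gam}(\tau\mid\alpha_0,\beta_0).
$$

The sample $(\boldsymbol x^n,y^n)$ is i.i.d. and comes from a finite tree $T^*$. If $\boldsymbol x$ reaches the leaf $\ell$ of $T^*$, then
$$
y=f_\ell+\sigma_\ell\,\xi,\qquad\sigma_\ell>0.
$$
Given $\boldsymbol x$, the noise $\xi$ has a law $P_\ell$ with mean $0$ and variance $1$. We take $T^*$ minimal: below each inner node, the pairs $(f_\ell,\sigma_\ell)$ are not all equal. The tail rate of the noise is
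$$
\lambda^*=\min_\ell\ \sup\{\lambda\ge0: E_{P_\ell}e^{\lambda|\xi|}<\infty\}.
$$

Let $f$ be the true regression function. Let $\hat f_n(\boldsymbol x)$ be the posterior mean of the parameter $\mu$ at the leaf containing $\boldsymbol x$, which is the Bayes prediction under squared loss.

## 3. Previous studies: batch updating and overfitting

Let $y_s$ be the $n_s$ responses passing through $s$, and put $p_s=\int p(y_s|\theta)p(\theta)d\theta$.

**Proposition 1** ([2, Theorem 1 and Corollary 2]). *Define $q_s=p_s$ if $n_s\le1$, and otherwise*
$$
q_s=(1-g_s)p_s+g_s\prod_{s'\in\mathrm{Ch}(s)}q_{s'}.
$$
*Then $q_s$ is the marginal likelihood of $y_s$ over subtrees rooted at $s$. The posterior has the form of the prior, with split probabilities $g_{s|n}=g_s\prod_{s'}q_{s'}/q_s$.*

The recursion is almost surely finite, since only finitely many nodes have $n_s\ge2$.

Consistency of such posteriors is known for context trees of bounded depth [4]. For Bayesian regression trees with Gaussian errors, Ročková and van der Pas [5] bound the posterior tree size, and Kim and Ročková [6] prove recovery of the true tree. A cost of order $(\ln n)^2$ for one deep branch also underlies the extra logarithm in the rates of Castillo and Ročková [7].

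Outside the Gaussian setting, Xu, Ghosh and Tan [8] give risk upper bounds for empirical risk minimizing trees under heavy tails. Misspecification is known to cause overfitting in Bayesian linear models [9] and mixtures [10], and Gaussian changepoint methods are known to isolate outliers [11]. We know of no earlier sharp threshold for a tree posterior under misspecified noise.

Our proofs use the resemblance between the logarithm of the batch recursion and the Derrida–Retaux recursion $X'=(X_1+X_2-1)_+$ [12]. We borrow two ideas from its theory, as presented by Hu and Shi [13]: a small exponential moment contracts, and a sufficient gain at one scale forces a linear gain at larger scales. Here the subtracted cost grows with the scale and the children have different laws. We therefore replace the exponential moment by a weight function adapted to the scale.

## 4. Main results: the tail threshold

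We begin with notation. The letters $c,C$ denote positive constants that may change from line to line. Put
$$
r_s=\ln(n\nu(s)),\qquad \Delta=\max_j\ln(1/\nu_j),\qquad\Lambda(z)=\ln\sum_j\nu_j^z.
$$
For $\varepsilon,u\ge0$, define
$$
\zeta_\varepsilon(u)=\min\{z\ge0:\Lambda(z)+\varepsilon\le u\},\qquad
J_\varepsilon=\int_0^\infty\zeta_\varepsilon(u)\,du=\int_0^\infty(\Lambda(z)+\varepsilon)_+dz.
$$
The function $\zeta_\varepsilon$ is nonincreasing. Also $J_\varepsilon\to J:=J_0$ as $\varepsilon\to0$, and $\lambda_c^2=2J/(M-1)$.

An affine change of $y$ maps the leaf prior to another normal-gamma prior and preserves the tree posterior. When working below a true leaf $\ell$, we therefore assume $y=\xi$. Divide $p_s$ and $q_s$ by the $\mathcal N(0,1)$ likelihood of $y_s$, and call the results $L_s$ and $Z_s$. Then
$$
Z_s=(1-g_s)L_s+g_s\prod_{s'\in\mathrm{Ch}(s)}Z_{s'}. \tag{2}
$$
Moreover, $Z_s$ is the prior average, over subtrees rooted at $s$, of the product of $L_v$ over their leaves.

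By *Poisson sampling* we mean that the sample size is Poisson with mean $n$. Then $n_s$ is Poisson with mean $e^{r_s}$, and disjoint subtrees carry independent data.

Consider one leaf with $m$ observations, sample variance $\hat\sigma^2$, and ratio $L$ defined as above. Put
$$
Q=\sum_i(y_i^2-1),\qquad U=\frac{(\kappa_0\mu_0+\sum_iy_i)^2}{2(\kappa_0+m)}.
$$
The posterior gamma parameters are
$$
\alpha=\alpha_0+\tfrac m2,\qquad
\beta=\beta_0+\tfrac12\kappa_0\mu_0^2+\tfrac12\sum_iy_i^2-U\ \ge\ \beta_0+\tfrac m2\hat\sigma^2.
$$
Thus $\beta-\alpha=Q/2-U+\text{const}$. Conjugacy gives $L=\text{const}\cdot e^{\sum y_i^2/2}(\kappa_0+m)^{-1/2}\Gamma(\alpha)\beta^{-\alpha}$. By Stirling's formula, uniformly in $m$ and the data,
$$
\ln L+\ln(1+m)=Q/2+\alpha\ln(\alpha/\beta)+O(1)=W+O(1), \tag{3}
$$
where $W=U+\alpha\psi(\beta/\alpha)\ge0$ and $\psi(u)=u-1-\ln u$.

**Lemma 1.**

*(a) Always $\ln L\ge-\ln(1+m)-C$. For $m=1$, $\ln L\ge y^2/2-C\ln(2+|y|)$.*

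*(b) For each $u<1$, $P(\hat\sigma^2<u)\le Ce^{-cm}$.*

*(c) If $0<a<\sqrt2\lambda^*$, then $\sup_mEe^{a\sqrt W}<\infty$.*

*(d) With probability tending to one, $1-g_{s|n}\le e^{-cn}$ at every inner node of $T^*$.*

*Proof:* Part (a) follows from (3).

For (b), clip the observations to an interval so large that their variance exceeds $u$. Clipping cannot increase $\hat\sigma^2=\sum_{i,j}(y_i-y_j)^2/(2m^2)$. Apply Hoeffding's inequality to the first two clipped moments.

For (c), choose $\lambda$ with $a/\sqrt2<\lambda<\lambda^*$. For fixed $m$, (3) gives $\sqrt W\le\sum_i|y_i|/\sqrt2+C(m)$, so the expectation is finite. It remains to treat large $m$.

The function $\chi(x)=\min(\sqrt x,x/\sqrt m)$ is increasing and subadditive. We bound $\alpha\psi(\beta/\alpha)$ in three cases.

- If $\beta\ge\alpha$, then $\psi(u)\le\min(u-1,(u-1)^2/2)$ gives the bound $\chi(\beta-\alpha)^2$.
- If $\alpha/4\le\beta<\alpha$, then $\psi(u)\le2(1-u)^2$ gives the bound $4\chi(\alpha-\beta)^2$.
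- If $\beta<\alpha/4$, then $\hat\sigma^2<1/2$, and $\beta\ge\beta_0$ gives the bound $Cm\ln m$.

Hence
$$
\sqrt W\le\chi(Q_+/2)+3\sqrt U+Q_-/\sqrt m+C\sqrt{m\ln m}\,\mathbf 1\{\hat\sigma^2<1/2\}+C.
$$
For small $|h|$, both $Ee^{hy}$ and $Ee^{|h|(1-y^2)}$ are at most $e^{Ch^2}$. Together with (b), this shows that any fixed exponential moment of each term after the first is bounded for large $m$. By Hölder's inequality, it suffices to prove
$$
P(\chi(Q_+/2)>t)\le Ce^{-\sqrt2\lambda t}\qquad(t\ge1).
$$
This is the event $Q>x$, where $x=2\max(t^2,t\sqrt m)$. Since $m\le x^2$ and $\lambda<\lambda^*$,
$$
P(\max_i|y_i|>\sqrt x)\le Ce^{-\lambda\sqrt x}\le Ce^{-\sqrt2\lambda t}.
$$
Put $h=\sqrt2\lambda t/x\le\lambda/\sqrt x$. On $|y|\le\sqrt x$ we have $hy^2\le\lambda|y|$, so Taylor's formula gives $E[e^{h(y^2-1)};|y|\le\sqrt x]\le1+Ch^2$. The remaining probability is therefore at most $\exp(-hx+Cmh^2)$. Since $hx=\sqrt2\lambda t$ and $mh^2\le\lambda^2/2$, (c) follows.

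For (d), let $\sigma_s^2$ be the variance of $y$ given that $\boldsymbol x$ passes through $s$. By (3) and the law of large numbers, $n_s^{-1}\ln p_s\to-\frac12\ln(2\pi e\sigma_s^2)$. At an inner node of $T^*$, the variance decomposition, Jensen's inequality and minimality give
$$
\nu(s)\ln\sigma_s^2>\sum_{\ell\prec s}\nu(\ell)\ln\sigma_\ell^2.
$$
Now use $1-g_{s|n}\le p_s/q_s$ and $q_s\ge c\prod_{\ell\prec s}p_\ell$. $\square$

We first treat tails lighter than the threshold.

**Theorem 1.** *Suppose $\lambda^*>\lambda_c$. There is $g^*>0$, depending on the data distribution and the leaf prior, with the following property. If $g_s\le g^*$ for all but finitely many $s$, then*
$$
1-p(T^*\mid\boldsymbol x^n,y^n)=O_P(n^{-(M-1)}).
$$

*Proof:* Fix a true leaf $\ell$. Choose $b\in(1/M,1)$, $\varepsilon>0$ and $a$ such that, with $\gamma=(M-1)b$,
$$
a_1:=2\sqrt{J_\varepsilon/\gamma}<a<\sqrt2\lambda^*.
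$$
We first show that $Z_s=O_P(n^{-b})$ at every sufficiently deep fixed node below $\ell$. Steps 1–3 use Poisson sampling.

*Step 1: a weight function.* For $x,r\ge0$, define
$$
\Psi(x,r)=\inf_{t>0}\Bigl\{\frac{tx}{\gamma}+\int_r^\infty\zeta_\varepsilon(t\rho)\,d\rho\Bigr\}.
$$
The integral is at most $J_\varepsilon/t$, so $0\le\Psi(x,r)\le a_1\sqrt x$. The function $\Psi$ is nonincreasing in $r$. It is nondecreasing and concave in $x$, hence subadditive in $x$.

Choose $D$ with $(D+1)^Me^{-\varepsilon D/2}\le1/2$. For a node $v$ exactly $D$ levels below $s$, put
$$
\omega_v=e^{-\varepsilon D/2}\sup_{z\ge0}\,\bigl(\nu(v)/\nu(s)\bigr)^ze^{-D\Lambda(z)}.
$$
For each $z$, the expression under the supremum is a probability distribution in $v$. It depends only on the letter counts of the path from $s$ to $v$, and these take at most $(D+1)^M$ values. This is the usual bound on Shtarkov's sum [14], and it gives $\sum_v\omega_v\le1/2$.

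Let $r_0=2D\Delta(\ln M+\varepsilon)/\varepsilon$. We claim that, for $r_s\ge r_0$,
$$
0\le x'\le x-\gamma\sum_{s\succeq w\succ v}r_w
\quad\Longrightarrow\quad
e^{\Psi(x',r_s)}\le\omega_v\,e^{\Psi(x,r_v)}. \tag{4}
$$
Fix $t>0$ and let $z=\zeta_\varepsilon(tr_s)$, so that $tr_s\ge\Lambda(z)+\varepsilon$. Every $w$ within $D$ levels below $s$ has
$$
r_w\ge\Bigl(1-\frac{\varepsilon}{2(\ln M+\varepsilon)}\Bigr)r_s>0.
$$
As $\Lambda(z)\le\ln M$, it follows that $tr_w\ge\Lambda(z)+\varepsilon/2$. The expression in braces at $(x,r_v)$ therefore exceeds that at $(x',r_s)$ by at least
$$
t\sum_wr_w+\int_{r_v}^{r_s}\zeta_\varepsilon(t\rho)\,d\rho
\ \ge\ D\Bigl(\Lambda(z)+\frac\varepsilon2\Bigr)+z\ln\frac{\nu(s)}{\nu(v)}
\ \ge\ -\ln\omega_v.
$$
Taking the infimum over $t$ proves (4).

*Step 2: a recursive inequality.* For a constant $H$ chosen in Step 3, put
$$
X_s=(\ln(Z_s/2)+br_s-H)_+,\qquad Y_s=(\ln L_s+br_s-H)_+,
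$$
and let $g^*=2^{-M}e^{-(M-1)H}\prod_j\nu_j^b$. We consider only nodes below $\ell$ that lie deeper than all exceptions to $g_s\le g^*$. Bounding the sum in (2) by twice its larger term gives
$$
X_s\le\max\Bigl\{Y_s,\ \sum_{s'\in\mathrm{Ch}(s)}X_{s'}-\gamma r_s\Bigr\}. \tag{5}
$$
For $r_s\ge0$, define
$$
F_s=e^{\Psi(X_s,r_s)}\mathbf 1\{X_s>0\},\qquad G_s=e^{\Psi(Y_s,r_s)}\mathbf 1\{Y_s>0\}.
$$

Let $r_s\ge r_0$. For $v$ exactly $D$ levels below $s$, set $(V_v,\tilde F_v)=(X_v,F_v)$. For $v$ fewer than $D$ levels below $s$, including $v=s$, set $(V_v,\tilde F_v)=(Y_v,G_v)$. Iterating (5) yields a subtree rooted at $s$, of depth at most $D$, for which
$$
X_s\le\sum_{v\text{ leaf}}V_v-\gamma\sum_{w\text{ inner}}r_w.
$$
If $X_s>0$, some leaf has $V_v>0$. If there is exactly one such leaf and it is $D$ levels below $s$, apply (4). Otherwise, apply the monotonicity and subadditivity of $\Psi$. In all cases,
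$$
F_s\le\sum_{|v|=|s|+D}\omega_vF_v+\sum_{|v|<|s|+D}G_v+\sum_{\mathcal A}\prod_{v\in\mathcal A}\tilde F_v. \tag{6}
$$
Here $v$ ranges over the $N=1+M+\dots+M^D$ nodes within $D$ levels below $s$, and $\mathcal A$ ranges over their antichains of size at least two. The factors in each product are independent.

*Step 3: contraction.* If $Ee^{a\sqrt{V_+}}\le C$, then for $k\ge0$,
$$
E[e^{a_1\sqrt{V-k}};V>k]\le Ce^{-(a-a_1)\sqrt k}. \tag{7}
$$
By (3), Lemma 1(c) and $E[e^{r_s}/(1+n_s)]\le1$, this applies to $V=\ln L_s+r_s$, uniformly in $s$ and $n$. Thus
$$
EG_s\le C\exp\bigl(-(a-a_1)\sqrt{H+(1-b)r_s}\bigr). \tag{8}
$$

Next let $0\le r_s<r_0$. Given the explanatory variables and $n_s=m$, subtrees induce at most $2^m$ partitions of the observations. Each has at most $m$ blocks, and the blocks are independent. Since $Z_s$ is at most the largest product of $L$ over such a partition, Lemma 1(c) gives
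$$
E\bigl[e^{a\sqrt{(\ln Z_s)_+}}\mid n_s=m\bigr]\le C^m.
$$
Averaging over $m$ and using (7) gives $EF_s\le C(r_0)e^{-(a-a_1)\sqrt H}$. None of these constants depends on the split probabilities.

Put $\eta=2^{-N-2}$. Choose $H$ so that $EF_s\le\eta$ for $0\le r_s<r_0$, and $EG_s\le\eta/(4N)$ for $r_s\ge0$. Upward induction in (6) gives
$$
EF_s\le\eta/2+\eta/4+2^N\eta^2=\eta\qquad(r_s\ge0).
$$
Let $\phi=\lim_{R\to\infty}\sup\{EF_s:r_s\ge R\}$, where the supremum is also over $n$. By (6) and (8), $\phi\le\phi/2+2^N\phi^2\le3\phi/4$. Hence $\phi=0$. Since $F_s\ge\mathbf 1\{X_s>0\}$, we get $P(X_s>0)\to0$ for each fixed $s$ under consideration.

*Step 4: conclusion.* For a fixed nonroot node $s$, the binomial probabilities of $n_s$ are at most $C$ times the Poisson ones. Indeed, their ratio at $m$ is
$$
\frac{P(\mathrm{Poi}(n-n\nu(s))=n-m)}{P(\mathrm{Poi}(n)=n)},
$$
which is bounded by Stirling's formula. Thus $Z_s=O_P(n^{-b})$ also holds with fixed sample size.

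By (3) and Lemma 1(c), $L_s=O_P(1/n)$ at every fixed $s\preceq\ell$. Since $Mb>1$, (2) improves the bound on $Z_s$ to $O_P(1/n)$, and then carries it up the finitely many levels to $\ell$. Lemma 1(a) now gives
$$
g_{\ell|n}\le\frac{\prod_{s\in\mathrm{Ch}(\ell)}Z_s}{(1-g_\ell)L_\ell}=O_P(n^{-(M-1)}).
$$
Take the smallest $g^*$ over the true leaves, and use Lemma 1(d) at the inner nodes. $\square$

On the other side of the threshold, no constant split probability is small enough.

**Theorem 2.** *Suppose $\lambda^*<\lambda_c$, and let $g_s=g$ for any $g\in(0,1)$.*

*(a) There is $\delta>0$ such that, with probability tending to one,*
$$
p(T\text{ has at most }\delta n\text{ nonempty leaves}\mid\boldsymbol x^n,y^n)\le e^{-\delta n}.
$$

*(b) For an independent test point $\boldsymbol x$ and every $A>0$,*
$$
\liminf_{n\to\infty}P\bigl(|\hat f_n(\boldsymbol x)-f(\boldsymbol x)|>A\bigr)>0.
$$

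*Proof:* Work below a true leaf $\ell$ that attains $\lambda^*$.

*Step 1: many nodes are cheap to isolate.* Let $r_s$ be large and put $h=Jr_s/\ln M$. Let $\mathcal V$ consist of the first nodes $v$ with $r_v\le0$ on the paths down from $s$. Put $K(v)=\sum_{s\succeq w\succ v}r_w$. Given $\varepsilon\in(0,1/2)$, call $v$ *cheap* if $K(v)\le(1+\varepsilon)^2h^2/J$. We claim that at least $e^{2(1-\varepsilon)h}$ nodes are cheap.

For $t>0$, give the edge from $w$ to its $j$th child the weight $\nu_j^{\zeta_0(tr_w)}e^{-tr_w}$. The weights leaving $w$ sum to at most one, with equality if $tr_w\le\ln M$. Their product along the path to $v$ is
$$
\exp\Bigl(-tK(v)-\int_0^{r_s}\zeta_0(t\rho)\,d\rho+O(1)\Bigr).
$$
Here we replaced a Riemann sum by its integral. The error is $O(1)$ because the mesh is at most $\Delta$ and the integrand is monotone with values in $[0,1]$. Summing over $\mathcal V$, we obtain, for all $t>0$ and for $t_0=J/h$,
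$$
\sum_ve^{-tK(v)}\le Ce^{J/t},\qquad\sum_ve^{-t_0K(v)}\ge ce^h. \tag{9}
$$

Apply the first bound with $t=t_0/(1\pm\varepsilon)$. It shows that the nodes with $K(v)>(1+\varepsilon)^2h^2/J$ or $K(v)<(1-\varepsilon)^2h^2/J$ contribute at most $Ce^{(1-\varepsilon^2)h}$ to the second sum. Each remaining node is cheap and contributes at most $e^{-(1-\varepsilon)^2h}$. There are thus at least $ce^{h+(1-\varepsilon)^2h}$ of them, which proves the claim.

*Step 2: one outlier pays for its branch.* Fix $\lambda\in(\lambda^*,\lambda_c)$. There are arbitrarily large $t$ with $P(|\xi|>t)\ge e^{-\lambda t}$. For such a $t$, define $R$ by $\lambda t=2(1-2\varepsilon)JR/\ln M$. We show that, under Poisson sampling and for large such $R$,
$$
P(\ln Z_s<c_1R^2)\le e^{-R^2/2}\qquad\text{whenever }|r_s-R|\le\Delta, \tag{10}
$$
where $c_1>0$ does not depend on $R$.

Each cheap node, independently and with probability at least $ce^{-\lambda t}$, contains exactly one observation and that observation has $|y|>t$. The probability that none does is at most $\exp(-ce^{2\varepsilon h})$. Also, there are $O(e^R)$ nodes $w$ between $s$ and $\mathcal V$, and each satisfies $n_w\le2e^{r_w}+R^2$ except with probability $e^{-R^2}$.

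Outside these exceptional events, choose such a cheap node $v$. Take the subtree that splits precisely the nodes $w$ with $s\succeq w\succ v$. It has $O(R)$ nodes, so its log prior probability is $-O(R)$. Each such $w$ has $M-1$ children off the path, and Lemma 1(a) gives $\ln L\ge-r_w-O(\ln R)$ for each of them. Therefore
$$
\begin{aligned}
\ln Z_s&\ge t^2/2-(M-1)K(v)-O(R\ln R)\\
&\ge2h^2\Bigl(\frac{(1-2\varepsilon)^2}{\lambda^2}-\frac{(1+\varepsilon)^2}{\lambda_c^2}-o(1)\Bigr).
\end{aligned}
$$
For small $\varepsilon$, this proves (10).

*Step 3: the gain becomes linear.* We claim that, for some $c_2>0$ and all $s\preceq\ell$ and $m$,
$$
P(\ln Z_s<c_2m\mid n_s=m)\le Ce^{-cm}. \tag{11}
$$
This conditional law does not depend on $s$ or $n$, so we may use Poisson sampling with $e^{r_s}=m$. Fix one large $R$ from Step 2 and let $m>e^R$. Cut the paths from $s$ at their first nodes $u$ with $r_u\le R$. There are $k\ge me^{-R}$ such nodes, and fewer than $k$ nodes above the cut.

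By (10) and Hoeffding's inequality, at least $k/2$ of the cut nodes have $\ln Z_u\ge c_1R^2$, except with probability $e^{-k/8}$. Conditioning on $n_s=m$ multiplies this probability by at most $C\sqrt m$. Every cut node has $\ln Z_u\ge-\ln(1+n_u)-C$, and concavity gives $\sum_u\ln(1+n_u)\le k\ln(1+e^R)$. Hence, if $R$ was chosen large enough,
$$
\ln Z_s\ge k\ln g+\sum_u\ln Z_u\ge k(c_1R^2/2-R-C)\ge k.
$$
This proves (11) with $c_2=e^{-R}$.

*Step 4: proof of (a).* Condition on the explanatory variables and put $m=n_\ell$. Call the distinct nonempty sets of observations at nodes $s\preceq\ell$ *cells*. Any two cells are nested or disjoint, and a cell $S$ contains at most $2|S|$ cells.

For a new $\varepsilon>0$, put $B_S=(\alpha\ln(\alpha/\beta)-\varepsilon|S|)_+$, with $\alpha,\beta$ computed from $S$. Always $B_S\le C|S|\ln(1+|S|)$. For large $|S|$, $B_S=0$ unless $\hat\sigma^2<e^{-\varepsilon}$. Lemma 1(b) thus gives $EB_S^2\le Ce^{-c|S|}$.

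By (3), every partition $\mathcal P$ into cells and every $m_1$ satisfy
$$
\sum_{S\in\mathcal P}\ln L_S\le\frac12\sum_{i=1}^m(y_i^2-1)+\varepsilon m+C(m_1)|\mathcal P|+\sum_{|S|>m_1}B_S,
$$
where the last sum is over all cells. The first term is $o_P(m)$. The last has mean at most $Cme^{-cm_1}$. Since disjoint cells are independent, its variance is at most $C\sum_S|S|e^{-c|S|}=O(m)$.

Choose $\varepsilon$ small, then $m_1$ large, then $\delta$ small. With probability tending to one, the right side is at most $c_2m/2$ for all partitions with $|\mathcal P|\le\delta n$. By (11), given that $\ell$ is a node of $T$, these partitions have total posterior probability at most $e^{-c_2m/2}$. Use Lemma 1(d) and $m/n\to\nu(\ell)$, and decrease $\delta$ if necessary.

*Step 5: proof of (b).* The noise is unbounded, and by symmetry we assume that it is unbounded above. Fix a test path through $\ell$. All estimates below are uniform in this path.

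Let $v$ be the first node on the path with $r_v\le R'$, where $R'$ is a large constant. Condition on the event that $n_v=1$ and that this observation $y_0$ exceeds a constant $t>0$. This event has probability bounded away from zero as $n\to\infty$. The other observations are then i.i.d. conditioned to miss $v$, and their law does not depend on $t$.

Let $s_1,s_2,\dots$ be the successive ancestors of $v$ up to $\ell$, and put $m_j=n_{s_j}-1$. If $R'$ is large, the following all hold with conditional probability at least $1/2$.

- Every off-path child $w$ of every $s_j$ has $n_w\ge e^{r_w}/4$ and $\ln Z_w\ge c_2n_w$.
- For every $j$, the $m_j$ observations at $s_j$ other than $y_0$ have mean in $[-1,1]$. Their maximized normal log-likelihood ratio against $\mathcal N(0,1)$ is at most $c_2m_j/2$.

The first statement follows from Chernoff's bound, (11), and a union bound, because $e^{r_w}\ge e^{R'-\Delta}(\max_i\nu_i)^{1-j}$. The second follows from the strong law of large numbers along the nested samples.

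The ratio $L_{s_j}/L_v$ is an average, under $p(\theta|y_0)$, of likelihood ratios of the other $m_j$ observations. Consequently, whatever the value of $y_0$,
$$
\frac{p(s_j\text{ is a leaf}\mid\boldsymbol x^n,y^n)}{p(v\text{ is a leaf}\mid\boldsymbol x^n,y^n)}
=\frac{L_{s_j}}{g^jL_v\prod_wZ_w}\le g^{-j}e^{-c_2m_j/2},
$$
where $w$ ranges over the off-path children of $s_1,\dots,s_j$. For large $R'$, these bounds sum to at most one. Also $g_{v|n}=g$. Thus, given that $\ell$ is a node of $T$, the node $v$ is a leaf with posterior probability at least $(1-g)/2$.

At every node on the path from $\ell$ downward, the posterior leaf mean is at least $-|\mu_0|-1$. At $v$, it is at least $t/(\kappa_0+1)-|\mu_0|$. The finitely many nodes above $\ell$ have posterior leaf means $O_P(1)$ and, by Lemma 1(d), total weight $o_P(1)$. So, with probability bounded away from zero,
$$
\hat f_n(\boldsymbol x)\ge\frac{(1-g)t}{2(\kappa_0+1)}-|\mu_0|-2.
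$$
Here $f(\boldsymbol x)=0$, and $t$ is arbitrary. $\square$

The inconsistency in Theorem 2(b) comes from removing the maximum depth. With any fixed maximum depth that accommodates $T^*$, Lemma 1(d) and the law of large numbers give $\hat f_n\to f$ in probability for all noise of finite variance.

For the Bayesian CART prior $g_s=g(1+|s|)^{-d}$ with $d>0$ [15], the smallness condition of Theorem 1 is automatic. The threshold then decides recovery of the tree for every choice of hyperparameters.

**Corollary 1.** *Suppose $g_s\to0$ and $\ln(1/g_s)=o(|s|)$ as $|s|\to\infty$. If $\lambda^*>\lambda_c$, then $p(T^*\mid\boldsymbol x^n,y^n)\to1$ in probability. If $\lambda^*<\lambda_c$, it tends to $0$ in probability along a subsequence of sample sizes.*

*Proof:* The first claim follows from Theorem 1. For the second, use Step 2 of the proof of Theorem 2 with $s=\ell$, at sample sizes with $|r_\ell-R|\le\Delta$. Conditioning on the sample size multiplies the exceptional probability by $O(\sqrt n)$, so it still tends to zero. The isolating subtree now has log prior probability $-o(R^2)$, which suffices.

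In the final, deterministic estimate of that step, standardize by the sample mean and variance of $y_\ell$. These tend to $0$ and $1$, and the constants in Lemma 1(a) are locally uniform in the hyperparameters. So $\ln Z_\ell\ge cR^2$ still holds. The reference normal now maximizes the likelihood, so $L_\ell\le1$. Hence $1-g_{\ell|n}\le L_\ell/Z_\ell\to0$. $\square$

## 5. Examples

For uniform features, (1) gives $\lambda_c^2=\ln M/(M-1)$. Since $\sum_j\nu_j^z\le M^{1-z}$ on $[0,1]$, fair binary features have the largest threshold of all, $\sqrt{\ln2}\approx0.833$. Table 1 classifies some noise laws in that case.

**Table 1.** Standardized noise with fair binary features.

| Noise | $\lambda^*$ | Applicable result |
|---|---|---|
| Normal or bounded | $\infty$ | Theorem 1 |
| Logistic | $\pi/\sqrt3$ | Theorem 1 |
| Laplace | $\sqrt2$ | Theorem 1 |
| Gamma with shape $k$ | $\sqrt k$ | Theorem 1 if $k>\ln2$, Theorem 2 if $k<\ln2$ |
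| Log-normal, or Student $t$ with finite variance | $0$ | Theorem 2 |

Some restriction on $g_s$ is necessary in Theorem 1, even for bounded noise. Let $T^*$ be the root and $\alpha_0>1$. Draw $y$ from the prior predictive Student distribution, conditioned on a large bounded interval. A single observation then has $E\ln L>0$, because this expectation approaches a positive Kullback–Leibler divergence as the interval grows. The smallest tree separating all observations has on average at most $\sum_s\min(1,n^2\nu(s)^2)=O(n)$ inner nodes. For constant $g$ near one, the root therefore has $\ln Z\ge cn$ with probability at least $1/2$ for large $n$, while $L=O_P(1/n)$. Recovery fails.

We do not decide the boundary case $\lambda^*=\lambda_c$. The results are asymptotic, and the constants $g^*$ and $\delta$ given by the proofs may be very small.

## References

[1] N. Dobashi, S. Saito, Y. Nakahara, and T. Matsushima, "Meta-tree random forest: Probabilistic data-generative model and Bayes optimal prediction," *Entropy*, vol. 23, 2021.

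[2] Y. Nakahara and T. Matsushima, "Batch updating of a posterior tree distribution over a meta-tree," arXiv:2303.09705.

[3] R. Maniwa, N. Ichijo, Y. Nakahara, and T. Matsushima, "Boosting-based sequential meta-tree ensemble construction for improved decision trees," arXiv:2402.06386.

[4] I. Kontoyiannis, "Context-tree weighting and Bayesian Context Trees: Asymptotic and non-asymptotic justifications," arXiv:2211.02676.

[5] V. Ročková and S. van der Pas, "Posterior concentration for Bayesian regression trees and forests," arXiv:1708.08734.

[6] J. Kim and V. Ročková, "On mixing rates for Bayesian CART," arXiv:2306.00126.

[7] I. Castillo and V. Ročková, "Uncertainty quantification for Bayesian CART," arXiv:1910.07635.

[8] Z. Xu, S. Ghosh, and Y. S. Tan, "On the statistical optimality of optimal decision trees," arXiv:2603.05340.

[9] P. Grünwald and T. van Ommen, "Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it," *Bayesian Anal.*, vol. 12, 2017.

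[10] D. Cai, T. Campbell, and T. Broderick, "Finite mixture models do not reliably learn the number of components," *Proc. ICML*, 2021.

[11] P. Fearnhead and G. Rigaill, "Changepoint detection in the presence of outliers," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[12] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: A toy model," *J. Stat. Phys.*, vol. 156, 2014.

[13] Y. Hu and Z. Shi, "The free energy in the Derrida–Retaux recursive model," arXiv:1705.03792.

[14] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[15] H. Chipman, E. George, and R. McCulloch, "Bayesian CART model search," *J. Amer. Statist. Assoc.*, vol. 93, 1998.
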